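# Spontaneous Shock Waves and String Instability in Inviscid Traffic Flow Models of Bidirectional Cruise-Controlled Vehicles

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the bidirectional inviscid Adaptive Cruise Control (ACC) model of Karafyllis, Theodosis and Papageorgiou in free flow, where its formal macroscopic model has smooth, exponentially relaxing solutions. We show that a vanishing perturbation of one vehicle can create a shock of order one in the many-vehicle limit. The speed of that vehicle is moved towards the set-point by $\varepsilon_n$, where $n^{-1/2}\ll\varepsilon_n\ll1$. We assume an asymptotically minimal speed-limit gain, a local speed different from the set-point, and a spacing condition that holds at low density or at speeds near the set-point. The limit is computed explicitly for as long as it stays in free flow and these conditions persist at the shock, and for all times for a sufficiently long uniform platoon. The jump in speed does not depend on the perturbation, the potential or the relaxation rate. For weak relaxation and a small constant acceleration bias, the same wave crosses arbitrarily many vehicles without attenuation. Finally, for every controller in the class, the leader-to-follower speed amplification factor is unbounded in the number of vehicles.

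## 1. Introduction

A cruise controller determines a microscopic traffic model, and one expects a fluid model to emerge when the number of vehicles is large. The program of designing "artificial traffic fluids" rests on this expectation [2], [3]. A basic example is the bidirectional inviscid ACC model of [1], in which a potential prevents collisions and a state-dependent gain enforces the speed limits (see also [4]). In [1] the macroscopic model is derived formally and its free-flow solutions are shown to relax exponentially. Simulations there also suggest string stability, a property with known obstructions for linear bidirectional controllers that use only relative measurements [11], [12].

Rigorous many-particle limits are known for follow-the-leader models [5], [6], [7] and for viscous particle systems [8]. For conservative chains, the formal limit can fail after the PDE develops a shock [9], [10]. Here we consider free flow, where the PDE has no shock and unperturbed vehicles do not even interact. We prove the following results, the first three for an asymptotically minimal gain (assumption (A) below, which covers the gain used in the examples of [1]).

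- In the many-vehicle scaling, a small speed deficit in a stream faster than the set-point is multiplied by an explicit factor $\alpha>1$ at each vehicle, until it saturates (Theorem 2.1 and Lemma 6.1).
- **Main result.** Under the spacing condition (3.3), slowing one vehicle by $\varepsilon_n$, with $n^{-1/2}\ll\varepsilon_n\ll1$, changes the many-vehicle limit. The limit contains a shock with a universal jump law. We identify it on a time interval independent of $n$ (Theorem 3.1), and for all times for long uniform platoons (Corollary 3.2).
- With weak relaxation and a small constant bias, a perturbation above a small threshold generates a wave that never decays along the string (Theorem 5.1).
- For every controller allowed in [1], the amplification factor defined there has no bound uniform in $n$ (Theorem 5.2).

Consequently, no macroscopic model determined by the initial density and speed can describe all microscopic initial data that converge uniformly to them.

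Several ideas have precedents. Newell [13] related instability of human traffic to the asymmetry between braking and acceleration. Self-sustained traffic waves were compared with detonations in [14], where they solve an unstable PDE; here the PDE shows no trace of the instability. The jump law is a kinetic relation in the sense of [17]. The use of impulse as the independent variable comes from impact mechanics [15], and geometric amplification is familiar from collisions in chains of unequal masses [16]. The last result uses the lack of sup-norm stability of dispersive lattices, cf. [18].

Sections 2 and 3 treat the microscopic and macroscopic models, Section 4 gives numerical values, and Section 5 concerns robustness. The proofs are in Section 6 and the conclusions in Section 7.

**Notation.**

* $x^\pm=\max(\pm x,0)$, and $|\cdot|$ is the Euclidean norm.
* Subscripts $t,x,y,\delta$ denote partial derivatives.
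* $c,C$ are positive constants that may change from line to line. They, and the constants in $O(\cdot)$, do not depend on $n$, $h$, the perturbation size or the vehicle index.

## 2. The Microscopic Inviscid ACC Model

### *2.1. Description of the model*

Let $0<v^*<v_{\max}$, $\mu>0$, $a=v^*$ and $b=v_{\max}-v^*$. With $s_i=x_{i-1}-x_i$, the model of [1] is

$$\dot x_i=v_i,\qquad \dot v_i=\Xi_i-(\mu+g(\Xi_i))(v_i-v^*),\qquad \Xi_i=V'(s_i)-V'(s_{i+1}),\tag{2.1}$$

for $i=1,\dots,n$, where $V'(s_1)$ and $V'(s_{n+1})$ are read as zero. The gain is

$$g(x)=\frac{v_{\max}f(x)}{ab}-\frac xa,$$

with $f\in C^1(\mathbb R)$ non-decreasing and $f(x)\ge x^+$. We put $\omega=\mu+g(0)$. Except in Theorem 5.2, we assume:

**(A)** $f(x)-x$ has a finite limit as $x\to+\infty$.

The potential is $V(s)=U(s/h)$ with $h>0$. Here $U\in C^2((L,\infty))$ is convex, $U(L^+)=+\infty$, $U'<0$ on $(L,\lambda)$, and $U=0$ on $[\lambda,\infty)$, where $0<L<\lambda$. We write $U^{-1}$ for the inverse of $U$ on $(L,\lambda]$. The many-vehicle scaling of [1] is $h=m/n$ and $U(r)=\Phi(1/r)$, with total mass $m$, $L=1/\rho_{\max}$ and $\lambda=1/\bar\rho$.

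In the variables $r_i=s_i/h$ and the fast time $\hat t=t/h$, system (2.1) is the case $d=0$ of

$$\begin{aligned}
r_i'&=v_{i-1}-v_i,\qquad F_i=U'(r_i)-U'(r_{i+1}),\\
v_i'&=F_i^+\frac{v_{\max}-v_i}{b}-F_i^-\frac{v_i}{a}+h\big[d-\nu(F_i/h)(v_i-v^*)\big].
\end{aligned}\tag{2.2}$$

Here $\nu(x)=\mu+v_{\max}(f(x)-x^+)/(ab)\ge\mu$ is bounded, has limits at $\pm\infty$, and satisfies $\nu(0)=\omega$. The constant $d$ is used only in Theorem 5.1. A vehicle without interactions relaxes to $v_e:=v^*+d/\omega$.

### *2.2. Instability analysis*

Consider two vehicles in (2.2) that reach distance $\lambda$ with speeds $v$ (rear) and $v-\delta$ (front), where $0<\delta\le v<v_{\max}$. We call their interaction an *encounter*. For $h=0$, their speeds are functions of the impulse $J=\int|U'(r)|\,d\hat t$:

$$P(J)=ve^{-J/a},\qquad Q(J)=v_{\max}-(v_{\max}-v+\delta)e^{-J/b}.$$

The potential energy equals $E(J)=\int_0^J(P-Q)$, so the encounter ends at the unique positive zero $J_1$ of $E$. Define

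$$\Psi(v,\delta)=v-P(J_1),\qquad B(v,\delta)=Q(J_1).$$

Thus $\Psi$ is the speed deficit handed to the rear vehicle and $B$ is the exit speed of the front vehicle. Neither depends on $U$.

**Theorem 2.1:** *Let $v\in(v^*,v_{\max})$, and set*

$$\theta=\frac{a(v_{\max}-v)}{bv}\in(0,1),\qquad \alpha(v)=\frac2{1+\theta}>1.$$

*The functions $\Psi,B$ are analytic up to $\delta=0$ and have the following properties.*

*(i) $\Psi_\delta>0$, and $\Psi/\delta$ decreases strictly in $\delta$ from the value $\alpha(v)$. The map $\Psi(v,\cdot)$ has exactly one positive fixed point $\Delta(v)$. It satisfies $\Delta(v)<v$ and $\Psi_\delta(v,\Delta(v))<1$.*

*(ii) $B=v-(\alpha-1)\delta+O(\delta^2)$. Moreover, $B_\delta$ has the sign of $\delta-\Delta(v)$, and $B_{\delta\delta}(v,\Delta(v))>0$.*

*(iii) The function $R(v):=B(v,\Delta(v))$ is analytic, and*

$$v-\Delta(v)<v^*<R(v)<v,\qquad \Delta(v)\le\frac{2v_{\max}}{a}(v-v^*),\qquad R'(v)\ge e^{-2v_{\max}/a}.$$

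Two further quantities depend on the potential. The first is

$$\sigma(v)=\int\big(P-v+\Delta(v)\big)\,d\hat t>0,$$

integrated over the encounter with $h=0$ and $\delta=\Delta(v)$. The second is

$$\Gamma(u)=C_*\big(\lambda-U^{-1}(C_*u^2)\big),$$

where $C_*$ depends only on $a,b$ and is fixed in Section 6. The function $\Gamma$ is continuous and increasing for $u\ge0$, vanishes at $0$, and is bounded by $C_*(\lambda-L)$.

## 3. The Macroscopic Limit

### *3.1. The PDE model*

Where $\rho<\bar\rho$, the macroscopic model of [1] is

$$\rho_t+(\rho v)_x=0,\qquad v_t+vv_x=-\omega(v-v^*).\tag{3.1}$$

We use the mass coordinate $y\in[0,m]$, which increases towards the rear. Let $X_0,v_0\in C^1([0,m])$ be the initial position and speed, with $0<v_0<v_{\max}$ and $1/\rho_0=-X_0'>\lambda$. The solution of (3.1) is

$$\bar v=v^*+e^{-\omega t}(v_0(y)-v^*),\qquad \bar X=X_0(y)+\int_0^t\bar v\,dt,\qquad \bar\tau:=1/\rho=-\bar X_y.\tag{3.2}$$

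While $\bar\tau>\lambda$, the functions $x_i=\bar X(t,ih)$, $v_i=\bar v(t,ih)$ solve (2.1) exactly.

### *3.2. The limit selected by one vehicle*

Let $y_0\in[0,m)$ be such that

$$\bar v>v^*,\qquad \bar\tau-\lambda>\Gamma(\bar v-v^*)\tag{3.3}$$

holds at $(0,y_0)$. Define the *front* $t=t_*(y)$, $y\ge y_0$, by

$$\frac{dt_*}{dy}=\Theta(t_*,y),\qquad t_*(y_0)=0,\qquad \Theta:=\frac{\bar\tau-\lambda+\sigma(\bar v)}{\Delta(\bar v)}.\tag{3.4}$$

In the *wake* $\{y>y_0,\ t>t_*(y)\}$, set

$$v(t,y)=v^*+\Big(R\big(\bar v(t_*(y),y)\big)-v^*\Big)e^{-\omega(t-t_*(y))}.\tag{3.5}$$

Set $v=\bar v$ elsewhere, and let $X=X_0+\int_0^tv\,dt$ and $\tau=-X_y$.

We call $T>0$ *regular* if:

- $\bar\tau>\lambda$ on $[0,T]\times[0,m]$;
- $t_*(y_T)=T$ for some $y_T<m$, and (3.3) holds along the front up to time $T$;
- $\tau$, extended by continuity, exceeds $\lambda$ on the closure of the wake up to time $T$.

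**Theorem 3.1:** *Assume (A), and assume (3.3) at $(0,y_0)$. Let $h=m/n$, $\varepsilon_n\to0^+$ and $n\varepsilon_n^2\to\infty$. Solve (2.1) with $x_i(0)=X_0(ih)$ and $v_i(0)=v_0(ih)$, except that the initial speed of vehicle $i_0=\lfloor y_0/h\rfloor+1$ is lowered by $\varepsilon_n$.*

*Every sufficiently small $T>0$ is regular. For every regular $T$,*

$$x_i(t)-X(t,ih)\to0,\qquad v_i(t)-v(t,ih)\to0\qquad(n\to\infty),$$

*uniformly for $(t,ih)$ in compact subsets of $[0,T]\times[0,m]$ that avoid the front and the line $y=y_0$.*

*Moreover, if $ih\to y\in(y_0,y_T)$ and $w=\bar v(t_*(y),y)$, then the speed of vehicle $i$ drops to $w-\Delta(w)+o(1)<v^*$ at a time $t_*(y)+o(1)$.*

**Corollary 3.2:** *If, in addition, $\rho_0$ and $v_0$ are constant, then every time before the front reaches $y=m$ is regular. Every $T>0$ is regular when*

$$m-y_0>\frac{2v_{\max}(v_0-v^*)}{a\,\omega\,(1/\rho_0-\lambda)}.$$

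**Remarks: (i)** The limit solves (3.1) on both sides of the front, across which the speed jumps from $\bar v$ to $R(\bar v)$. If $y_0>0$, an empty stretch of road also opens at $y=y_0$. The perturbed and unperturbed data have the same uniform limit, while their solutions have different limits.

**(ii)** Reversing the order of the vehicles and replacing $v$ by $v_{\max}-v$ preserves the form of (2.2), with $a$ and $b$ exchanged. The results therefore have mirror versions for $v_0<v^*$, in which one slightly faster vehicle launches a forward-running acceleration shock.

**(iii)** At sufficiently low density, (3.3) or its mirror version holds wherever $v_0\neq v^*$. At any density below $\bar\rho$, it holds when $|v_0-v^*|$ is small and non-zero. In particular, the theorem or its mirror version applies to every free-flow profile above for which $v_0-v^*$ vanishes somewhere but not identically.

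## 4. Illustrative Examples

Formula (6.4) below parametrizes the saturated wave by its impulse $J$. For the values $v^*=30$ m/s and $v_{\max}=35$ m/s used in [1], it gives the following speeds in m/s.

| $J$ | Stream speed | Factor $\alpha$ | Extreme speed | Speed after the wave |
|---|---|---|---|---|
| 1 | 30.67 | 1.08 | 29.66 | 30.63 |
| 3 | 32.01 | 1.28 | 28.96 | 31.69 |
| 5 | 33.35 | 1.54 | 28.23 | 32.51 |
| 10 (mirror case) | 18.50 | 1.69 | 32.77 | 23.48 |

In the third row, ten vehicles amplify a very small deficit more than seventy times. These values describe the limit $h\to0$. We do not claim that the wave occurs at the particular relaxation rates simulated in [1].

## 5. Investigation of Robustness

System (2.2) is itself a model of the form (2.1), with the fixed potential $U$, parameters $h\mu$ and $hf(\cdot/h)$, and a constant acceleration bias $hd$, such as a slight road grade. The bias sustains the wave indefinitely.

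**Theorem 5.1:** *Assume (A), $v_e\in(v^*,v_{\max})$ and $r_0>\lambda+\Gamma(v_e-v^*)$. There are $c,C>0$ such that the following holds for all $n\ge2$, $\varepsilon\in(0,c]$ and $0<h\le c\varepsilon^2$. Start (2.2) at the equilibrium $r_i=r_0$, $v_i=v_e$, except that $v_1(0)=v_e-\varepsilon$. Then*

$$\|v_i-v_e\|_\infty\ge c\min\{1,\varepsilon(1+c)^i\}\quad\text{for all } i,$$

$$\big|\,\|v_i-v_e\|_\infty-\Delta(v_e)\big|\le Ch\quad\text{for } i\ge C\log(1/h).$$

The state-dependent gain causes this growth. If $g$ were constant, $\frac12\sum(v_i-v_e)^2+\sum U(r_i)$ would be non-increasing, and no deviation could exceed $\varepsilon$.

Finally, consider the setting of [1, Section 5], with no bias and no small parameter. The leader has speed $v^*+\zeta(t)$. Vehicles $2,\dots,n$ obey (2.1) with $V=U$, starting from $s_i=\lambda$, $v_i=v^*$. The amplification factor is $\gamma_{i,n}=\|v_i-v^*\|_\infty/\|\zeta\|_\infty$.

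**Theorem 5.2:** *Fix any $U,\mu,f$ as in Section 2.1, with or without (A). For all $M,\varepsilon_0>0$ there are $n$, $i$ and a piecewise constant $\zeta$ with $0<\|\zeta\|_\infty\le\varepsilon_0$ and $\gamma_{i,n}>M$.*

This rules out a linear gain uniform in $n$, but not a nonlinear one. The mechanism is different from that of Theorem 5.1, and the inputs are not the sinusoids tested in [1].

## 6. Proofs of Main Results

**Proof of Theorem 2.1:** Put $\varphi_a=a(1-e^{-J/a})$, $\varphi_b=b(1-e^{-J/b})$ and $z=v_{\max}-v+\delta\le v_{\max}$. The analytic function

$$\bar E(J):=\frac{E(J)}J=\frac{v\varphi_a+z\varphi_b}{J}-v_{\max}$$

has negative derivative in $J$ and positive derivative in $\delta$. Also $\bar E(0)=\delta$ and $\bar E(v_{\max})<0$. Hence $J_1<v_{\max}$ is analytic up to $\delta=0$, and $\partial_\delta J_1>0$. We use $J=J_1$ as the parameter in place of $\delta$, so that

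$$v\varphi_a+z\varphi_b=v_{\max}J,\qquad \Psi=v\varphi_a/a.\tag{6.1}$$

In particular $\Psi_\delta>0$. From (6.1), $\delta\varphi_b=v(J-\varphi_a)+(v_{\max}-v)(J-\varphi_b)$. Therefore

$$\frac\delta\Psi=\ell\Big(\frac Ja\Big)\frac J{\varphi_b}+\theta\,\ell\Big(\frac Jb\Big)\frac J{\varphi_a},\qquad \ell(x):=\frac1{1-e^{-x}}-\frac1x.\tag{6.2}$$

We have $\ell(0)=1/2$ and $\ell'(x)=x^{-2}-(2\sinh(x/2))^{-2}>0$. Also $J/\varphi_b=1+(J/b)\ell(J/b)$, and likewise for $a$. Thus the right side of (6.2) has positive derivative and increases from $(1+\theta)/2$ to infinity. It equals $1$ at exactly one value $J_*$, where $\delta=\Psi<v$. This proves (i), and $\Delta$ is analytic by the implicit function theorem.

Differentiating (6.1) in $J$ gives $z'\varphi_b=v_{\max}-(v-\Psi)-ze^{-J/b}$. Since $v_{\max}-B=ze^{-J/b}$, we obtain

$$B=v_{\max}-\frac{v_{\max}J-v\varphi_a}{b(e^{J/b}-1)},\qquad \frac{\partial B}{\partial J}=\frac{\delta-\Psi}{b(e^{J/b}-1)}.\tag{6.3}$$

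For small $\delta$, $B=v-\delta+\theta\Psi+O(\delta^2)$, and $\theta\alpha=2-\alpha$. Together with (i) and (6.3), this proves (ii).

The right side of (6.2) is at least $(1+\theta)/2+J/(4b)$. Hence $J_*\le2b(1-\theta)$, and

$$\Delta\le vJ_*/a\le2v_{\max}(v-v^*)/a.$$

Since $\partial B/\partial J=0$ at $J_*$, formula (6.3) gives

$$R'=\frac{\varphi_a}{b(e^{J_*/b}-1)}\ge e^{-J_*/a-J_*/b}\ge e^{-2v_{\max}/a}.$$

By (ii), $R<v$. Since $P(J_1)<Q(J_1)$, also $R>v-\Delta$. Thus $R\to v^*$ as $v\downarrow v^*$, and $R'>0$ gives $R>v^*$.

Finally, at $J=J_*$, (6.1) becomes

$$v-\Delta=ve^{-J/a}=v_{\max}\frac{J-\varphi_b}{(J-\varphi_b)+\big(a(e^{J/a}-1)-J\big)}.\tag{6.4}$$

The inequalities $J-\varphi_b<J^2/(2b)$ and $a(e^{J/a}-1)-J>J^2/(2a)$ give $v-\Delta<a$. ◁

The next lemma controls encounters for $h>0$, uniformly for small $\delta$.

**Lemma 6.1:** *There is $C_0\ge1$, depending only on $a,b$, with the following property. Put $D(\delta)=\lambda-U^{-1}(C_0\delta^2)$. Consider an encounter of two isolated vehicles in (2.2), with $h/\delta^2$ sufficiently small.*

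*(a) The encounter lasts a fast time at most $C_0D(\delta)/\delta$, and both speeds stay within $C_0\delta$ of $v$. Moreover, $B-(v-\Psi)\ge\delta/C_0$.*

*(b) The speeds equal $P(J)+O(h/\delta)$ and $Q(J)+O(h/\delta)$, where $J$ increases from $0$ to $J_1+O(h/\delta)$.*

*(c) Uniformly for $(v,\delta)$ in compact sets with $\delta>0$, the trajectory and the duration converge as $h\to0$ to those for $h=0$, which depend on $(v,\delta)$ in a $C^1$ way. The exit speed of the front vehicle is $B+hB_1(v,\delta)+o(h)$, with $B_1$ continuous.*

**Proof of Lemma 6.1:** In this proof $c,C$ depend only on $a,b$. Let $G=P-Q$. Both $G$ and its running mean $\bar E$ decrease on $[0,\infty)$, and their derivatives lie in $[-C,-c]$ on $[0,2v_{\max}]$. Hence $J_1$ and the zero $J_0$ of $G$ are comparable to $\delta$. Moreover,

$$G(J_1)=J_1\bar E'(J_1)\le-c\delta.$$

This is the last claim in (a), and it shows that $J_1-J_0$ is also comparable to $\delta$.

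Speeds in (2.2) stay bounded, because $\nu\ge\mu$. Put $p=-U'(r)=J'$. During the encounter, variation of constants gives the speeds $P(J)+O(h\hat t)$ and $Q(J)+O(h\hat t)$. Consequently,

$$r'=-G(J)+O(h\hat t),\qquad U(r)=J\big(\bar E(J)+O(h\hat t)\big).\tag{6.5}$$

For $\hat t\le C_0(\lambda-L)/\delta$, the errors are $O(h/\delta)$, which is an arbitrarily small multiple of $\delta$. Since $U\ge0$, we get $J\le J_1+O(h/\delta)$ and $U(r)\le C\delta^2$. Hence $\lambda-r\le D(\delta)$ if $C_0$ is large.

We now divide the encounter into three phases.

- While $J\le J_0/2$, we have $r'\le-c\delta$.
- While $J_0/2\le J\le(J_0+J_1)/2$, we have $U\ge c\delta^2$. Convexity then gives $J'=p\ge U/(\lambda-r)\ge c\delta^2/D(\delta)$.
- Afterwards, $r'\ge c\delta$.

Each phase lasts at most $CD(\delta)/\delta$. Taking $C_0$ large proves (a). At the exit $U=0$, so (6.5) gives $J=J_1+O(h/\delta)$. This proves (b).

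For (c), replace $\nu(\mp p/h)$ by the constants $\nu(\mp\infty)$. The resulting system is $C^1$ in the state and in $h$, and at $h=0$ it returns to $r=\lambda$ transversally. Its trajectories, exit time and exit state are therefore $C^1$ in $(v,\delta,h)$.

The true system differs from it by a forcing of size $O(h)$. This forcing is $o(h)$ outside any fixed neighborhoods of the two end times, because $p$ is bounded below there. Its time integral is thus $o(h)$. By Gronwall's inequality and transversality, the two exit states differ by $o(h)$. ◁

By the lemma, $\sigma\in C^1$ and $\sigma\le C_0D(\Delta)$. In particular, (3.4) has a unique solution. Using Theorem 2.1(iii), we fix $C_*$ so that

$$\Gamma(v-v^*)\ge C_1D(2\Delta(v))\quad\text{for all }v\in(v^*,v_{\max}),\tag{6.6}$$

where $C_1\ge4C_0^2$ is a sufficiently large constant depending only on $a,b$.

**Proof of Theorem 3.1:** The position $X$ is continuous across the front. Differentiating it along the front shows that, on the wake side, $\tau=\bar\tau-(\bar v-R)\Theta$. By (3.4), Lemma 6.1(a) and (6.6),

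$$\tau-\lambda=\Theta\,(R-\bar v+\Delta)-\sigma\ \ge\ \frac{\bar\tau-\lambda}{C_0}-C_0D(\Delta)>0.\tag{6.7}$$

By continuity, all small $T$ are regular.

Now fix a regular $T$ and a slightly larger regular $T'$. Let $\mathcal N$ be a compact neighborhood of the front up to $T'$, relative to $[0,\infty)\times[0,m]$, on which (3.3) holds. Write $\varepsilon=\varepsilon_n$, so that $h/\varepsilon^2\to0$. Relabel vehicle $i_0+j$ as $j$, and for $j\ge1$ put $y_j=(i_0+j)h$.

We construct a motion in which the pairs $(j-1,j)$, $j=1,2,\dots$, interact one after another, on fast-time intervals $[t_j,t_j^+]$, with all other forces switched off. We then check that all other spacings exceed $\lambda$. By uniqueness, this motion is the true solution.

Let $w_j=\bar v(ht_j,y_j)$ and $w_j-\delta_j$ be the speeds at the start of encounter $j$. The construction continues while $(ht_j,y_j)\in\mathcal N$ and $y_j\le y_{T'}$.

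*Step 1: The recursion.* In free motion, relative speeds decay like $e^{-h\omega\hat t}$. Hence $t_1=O(1/\varepsilon)$ and $\delta_1=\varepsilon+O(h)$.

Suppose that $\varepsilon/2\le\delta_j\le\min(2\Delta(w_j),w_j)$, so that Lemma 6.1 applies. Vehicles $j$ and $j+1$ are unperturbed until $t_j$, and so $r_{j+1}(t_j)=\bar\tau(ht_j,y_j)+o(1)$. During encounter $j$, this spacing decreases by at most

$$2C_0^2D(\delta_j)\le(\bar\tau-\lambda)/2.$$

It therefore stays above $\lambda+c$. After the encounter, it closes at speed $\Psi(w_j,\delta_j)+O(h/\delta_j)$, which is comparable to $\delta_j$. Thus the next encounter takes place, and

$$\begin{gathered}
c/\delta_j\le t_{j+1}-t_j^+\le t_{j+1}-t_j\le C/\delta_j,\\
w_{j+1}=w_j+O(h/\delta_j),\qquad \delta_{j+1}=\Psi(w_j,\delta_j)+O(h/\delta_j).
\end{gathered}\tag{6.8}$$

*Step 2: Growth and saturation.* The speeds $w_j$ lie in a compact subset of $(v^*,v_{\max})$. Fix a small $\eta>0$ such that, on this set, $\Delta+\eta\le\min(2\Delta,v)$ and $\Psi\ge(1+2c)\delta$ for $\delta\le\eta$.

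By (6.8), $\delta_{j+1}\ge(1+c)\delta_j$ while $\delta_j\le\eta$. This stage takes $O(\log(1/\varepsilon))$ encounters and a fast time $O(1/\varepsilon)$.

By Theorem 2.1(i) and compactness, there is $\kappa<1$ such that $|\Psi-\Delta|\le\kappa|\delta-\Delta|$ for $\eta\le\delta\le\Delta+\eta$. For small $h$, the recursion enters this range and stays in it, which justifies the hypothesis of Step 1. From then on, $e_j=\delta_j-\Delta(w_j)$ satisfies

$$|e_{j+1}|\le\kappa|e_j|+Ch.\tag{6.9}$$

Hence $e_j=O(h)$ for $j\ge j_1$, where $j_1=O(\log(1/h))$. Both $hj_1$ and $ht_{j_1}$ tend to zero.

Whenever $e_j\to0$, integrate $r_{j+1}'$ over $[t_j,t_{j+1}]$ and use Lemma 6.1(c). This gives $\bar\tau-\lambda=\Delta\cdot(t_{j+1}-t_j)-\sigma+o(1)$, that is,

$$t_{j+1}-t_j=\Theta(ht_j,y_j)+o(1).\tag{6.10}$$

For $j\ge j_1$ this is a consistent Euler scheme for (3.4). By Gronwall's inequality, $ht_j-t_*(y_j)\to0$ uniformly. In particular, the construction stays in $\mathcal N$ and continues beyond time $T$.

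*Step 3: There are no other interactions.* Spacings between unperturbed vehicles exceed $\lambda$.

Vehicle $0$ is always slower than in its unperturbed motion. Indeed, during its encounter its speed is at most $w_1-(\alpha-1)\varepsilon+o(\varepsilon)$, while its unperturbed speed is $w_1+o(\varepsilon)$. Free motion preserves the sign of the difference. The spacing ahead of vehicle $0$ therefore exceeds $\lambda$.

It remains to treat $r_j$ after $t_j^+$. By Lemma 6.1 and (6.8), $r_j$ increases on $[t_j^+,t_{j+1}]$ to at least $\lambda+c$. Put $\beta_j=B(w_j,\delta_j)$. Since $\Psi(w_j,\delta_j)$ lies between $\delta_j$ and $\Delta(w_j)$, Theorem 2.1(ii) gives

$$\beta_{j+1}\le\beta_j+O(h/\delta_j).$$

During encounter $j+1$, vehicle $j-1$ has speed $\beta_j+O(h/\delta_j)$, and vehicle $j$ has speed at most $\beta_{j+1}+O(h/\delta_j)$. So $r_j$ decreases by at most $O(h/\delta_j^2)=o(1)$.

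Afterwards both vehicles move freely. With $z_j=(v_{j-1}-v_j)(t_{j+1}^+)$,

$$r_j(\hat t)=r_j(t_{j+1}^+)+\frac{z_j}{h\omega}\Big(1-e^{-h\omega(\hat t-t_{j+1}^+)}\Big).\tag{6.11}$$

We thus need a lower bound on $z_j$ that is accurate to $o(h)$.

Suppose that, along a sequence $h\to0$, some $r_j$ with $j=j(h)$ returns to $\lambda$ at a time $h\hat t\le T$. Passing to a subsequence, we may assume that $y_j\to y\in[y_0,y_T]$, $w_j\to w$ and $\delta_j\to\delta\in[0,\Delta(w)]$.

*Case 1: $\delta<\Delta(w)$.* By (6.8) and Theorem 2.1,

$$z_j=B(w_j,\delta_j)-B\big(w_j,\Psi(w_j,\delta_j)\big)+O(h/\delta_j)\ge c\delta_j-Ch/\delta_j>0.$$

When $\delta=0$, this uses that the difference of the two values of $B$ is $((\alpha-1)^2+o(1))\delta_j$. By (6.11), $r_j$ increases, a contradiction.

*Case 2: $\delta=\Delta(w)$.* Encounters $j$ and $j+1$ converge to the same encounter with $h=0$. Let $I=\int Q\,d\hat t$ over that encounter. On $[t_j,t_{j+1}^+]$, vehicle $j-1$ travels $I+R\Theta+o(1)$, and vehicle $j$ travels $(w-\Delta)\Theta+\sigma+I+o(1)$. Since $r_j(t_j)=\lambda$, the identity in (6.7) gives

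$$r_j(t_{j+1}^+)\to\tau(t_*(y),y).\tag{6.12}$$

By Theorem 2.1(ii), $\beta_j=R(w_j)+N_je_j^2$, where $N_j$ and $N_{j+1}$ both tend to $B_{\delta\delta}(w,\Delta)/2>0$. Since $\kappa<1$, (6.9) yields

$$N_je_j^2-N_{j+1}e_{j+1}^2\ge-Ch^2.$$

The corrections $hB_1$ of the two exit speeds differ by $o(h)$. Between the two exits, vehicle $j-1$ relaxes for a fast time $\Theta+o(1)$. Hence

$$z_j\ge R(w_j)-R(w_{j+1})-h\omega\Theta\,(R-v_e)+o(h),$$

where $v_e=v^*$ in the present theorem. By (6.10), $w_{j+1}-w_j=h(\Theta\bar v_t+\bar v_y)+o(h)$. Differentiating (3.5) gives, on the wake side of the front,

$$v_y=R'\,(\Theta\bar v_t+\bar v_y)+\omega\Theta\,(R-v_e).$$

Therefore $z_j\ge-h\,v_y(t_*(y),y)+o(h)$.

In the wake, $\tau_t=-v_y$, and $v_y$ decays like $e^{-\omega t}$. Thus (6.11) and (6.12) give $r_j(\hat t)\ge\tau(h\hat t,y)+o(1)$. Since $T$ is regular, this exceeds $\lambda$, a contradiction.

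*Step 4: Convergence.* The constructed motion solves (2.1) on $[0,T]$ for large $n$. The vehicles ahead of vehicle $0$ are unperturbed. For $j\ge j_1$, vehicle $j$ is unperturbed until time $ht_j=t_*(y_j)+o(1)$. Within a further time $O(h)$, it slows to $w_j-\Delta(w_j)+O(h)$ and then exits with speed $R(w_j)+O(h)$. It moves freely from then on. This gives the convergence of the speeds to (3.5), and integration gives the convergence of the positions. ◁

**Proof of Corollary 3.2:** Here $\bar\tau$ is constant and $u=\bar v-v^*>0$ decreases, so (3.3) persists.

For fixed $y$ in the wake, $\tau$ is an affine function of $e^{-\omega(t-t_*)}$. It exceeds $\lambda$ at $t=t_*$ by (6.7). On the front, $v_y=\omega\Theta(R-v^*-uR')$. Hence, with all quantities evaluated on the front,

$$\lim_{t\to\infty}(\tau-\lambda)=\Theta\,(\Delta-u+uR')-\sigma.$$

By Theorem 2.1(iii), $\Delta>u$ and $uR'\ge c\Delta$, with $c$ depending only on $a,b$. The limit is therefore at least $c(\bar\tau-\lambda)-C_0D(\Delta)$, which is positive for $C_1$ large in (6.6).

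Finally, along the front,

$$\frac{dy}{dt}\le\frac{2v_{\max}(v_0-v^*)e^{-\omega t}}{a(\bar\tau-\lambda)}.$$

Integration proves the last claim. ◁

**Proof of Theorem 5.1:** Apply Steps 1–3 above with the leader as vehicle $0$, $\bar v\equiv v_e$ and $\bar\tau\equiv r_0$, and with $v_e$ in place of $v^*$ in (3.5). Now $w_j\equiv v_e$, so no time horizon is needed. Steps 1 and 2 hold uniformly in $j$ and $n$ once $\varepsilon$ and $h/\varepsilon^2$ are small.

In the wake,

$$\tau=r_0-(v_e-R)\,\Theta\, e^{-\omega(t-t_*)},$$

which exceeds $\lambda$ uniformly by (6.7). Step 3 therefore excludes further interactions along every sequence with $h/\varepsilon^2\to0$, whatever $n$, $j$ and the time may be. Hence it excludes them whenever $h/\varepsilon^2$ is small enough. The last vehicle has only one encounter, after which its spacing increases.

By Lemma 6.1(b), the largest speed deviation of vehicle $j\ge1$ is $\Psi(v_e,\delta_j)+O(h/\delta_j)$. Both estimates now follow from Step 2. ◁

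**Proof of Theorem 5.2:** We first compress the platoon slowly and then excite the resulting stiff chain. All constants below may depend on $M$.

*Step 1: A linear chain.* Consider

$$\dot q_j=w_{j-1}-w_j,\qquad \dot w_j=K(q_j-q_{j+1})-\omega w_j,\qquad j\ge1,\tag{6.13}$$

with zero initial data and input $w_0$. For $K=1$ and $\omega=0$, the transfer function to $w_j$ is $(\sqrt{1+s^2/4}-s/2)^{2j}$. The impulse response is thus $2j\,\mathsf J_{2j}(2t)/t$, where $\mathsf J_k$ is the Bessel function.

We use the classical facts $\int_0^\infty\mathsf J_k(t)^2\,dt/t=1/(2k)$ [19] and $\sup|\mathsf J_k|\le k^{-1/3}$ [20], for $k>0$. They show that the impulse response has $L^1$ norm at least $(2j)^{1/3}/2$. Hence there are $j$, $t_1$ and a piecewise constant input with $|w_0|\le1$ such that $w_j(t_1)>2M+2$.

Rescaling time turns (6.13) into the case $K=1$ with damping $\omega/\sqrt K$. By continuous dependence in $\ell^\infty$, such an input also exists for the given $\omega$ and all large $K$. Since $V''$ is unbounded near $L$, we can take $K=V''(s^*)$ for some $s^*\in(L,\lambda)$.

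*Step 2: Compression.* Put $k=\mu+g$. For small $e\ge0$, the equation $\xi=e\,k(-\xi)$ has an increasing $C^1$ solution $\xi(e)=\omega e+o(e)$. Take $\varepsilon$ small and $n=\lfloor|V'(s^*)|/\xi(\varepsilon)\rfloor$. For $e\in(0,\varepsilon]$ and $\zeta=-e$, there is a steady state with speeds $v^*-e$ and spacings $\bar s_i\in[s^*,\lambda)$ satisfying $V'(\bar s_i)=-(n-i+1)\xi(e)$.

Set $\hat u_i=v_i-v^*+e$ and $\hat\Xi_i=\Xi_i+\xi(e)$ for $i\ge2$, and

$$H_e=\tfrac12|\hat u|^2+\sum_{i\ge2}\big[V(s_i)-V(\bar s_i)-V'(\bar s_i)(s_i-\bar s_i)\big].$$

Since $V''(s^*)>0$ and $\bar s_i\ge s^*$, smallness of $H_e$ keeps all spacings in a fixed half-line on which $V''$ is bounded. Then $|\hat\Xi|^2\le CH_e$ and $|d\hat\Xi/dt|\le C|\hat u|$. Moreover,

$$\frac{d\hat u_i}{dt}=\big(1+O(|\hat u_i|+e)\big)\hat\Xi_i-k(-\xi)\hat u_i,\qquad \dot H_e=\hat u\cdot\Big(\frac{d\hat u}{dt}-\hat\Xi\Big).\tag{6.14}$$

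For a small fixed $c_0>0$, the function $W=H_e-c_0\,\hat u\cdot\hat\Xi$ is comparable to $H_e$. When $H_e$ and $\varepsilon$ are small, it satisfies

$$\dot W\le-c(|\hat u|^2+|\hat\Xi|^2).$$

By Barbălat's lemma, there is $\eta_0>0$, independent of $e$ and $n$, such that $H_e\le\eta_0$ initially implies $(\hat u,\hat\Xi)\to0$. In that case $V'(s_i)\to V'(\bar s_i)<0$, so eventually $s_i<\lambda$.

For $s_i\le\lambda$, each bracket in $H_e$ is at most $(\lambda-L)|V'(s_i)-V'(\bar s_i)|$. Fix $n$ and wait long enough at level $e$. Then $H_{e'}\le\eta_0$ for all $e'$ within a fixed distance of $e$. The same holds at the initial state, with $e=0$. Finitely many increments of $e$ therefore bring the system to $e=\varepsilon$, with $|\hat u|+|\hat\Xi|\le\varepsilon^2$.

*Step 3: Excitation.* Restart the clock, apply $\zeta=-\varepsilon+\varepsilon w_0$ on $[0,t_1]$, and set $\zeta=0$ afterwards. By (6.14) and Gronwall's inequality in the sup norm, $\hat u_i$ and $s_i-s_i(0)$ are $O(\varepsilon)$ on $[0,t_1]$, uniformly in $i$.

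For each fixed $i$, $s_i(0)\to s^*$ as $\varepsilon\to0$. By the Arzelà–Ascoli theorem and uniqueness of bounded solutions of (6.13), $\hat u_{j+1}/\varepsilon\to w_j$. For small $\varepsilon$ we get $v_{j+1}(t_1)-v^*>2M\varepsilon$, while $\|\zeta\|_\infty\le2\varepsilon\le\varepsilon_0$. Hence $\gamma_{j+1,n}>M$. ◁

## 7. Conclusions

The gain that enforces the speed limits makes braking and acceleration unequal away from the set-point. Encounters can then transfer energy from the stream to a disturbance, even though the total mechanical energy decreases. Under the assumptions of Theorem 3.1, one slightly perturbed vehicle produces a macroscopic shock with the jump law $v\mapsto R(v)$. This is compatible with the stability theorems of [1], which concern fixed $n$. It shows, however, that stability of the formal traffic fluid does not certify the behavior of a large platoon.

We have not determined the smallest perturbation that triggers the wave. The interaction of many waves and their propagation through congested traffic are also not treated here.

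## References

[1] I. Karafyllis, D. Theodosis, M. Papageorgiou, "Stability Analysis of Nonlinear Inviscid Microscopic and Macroscopic Traffic Flow Models of Bidirectional Cruise-Controlled Vehicles", arXiv:2109.09622.

[2] I. Karafyllis, D. Theodosis, M. Papageorgiou, "Constructing Artificial Traffic Fluids by Designing Cruise Controllers", arXiv:2203.02788.

[3] I. Karafyllis, D. Theodosis, M. Papageorgiou, M. Krstic, "From Road Congestion to Vehicle-Control Enabled Artificial Traffic Fluids", arXiv:2405.05558.

[4] I. Karafyllis, D. Theodosis, M. Papageorgiou, "Nonlinear Cruise Controllers with Bidirectional Sensing for a String of Vehicles", arXiv:2501.08227.

[5] A. Aw, A. Klar, T. Materne, M. Rascle, "Derivation of Continuum Traffic Flow Models from Microscopic Follow-the-Leader Models", *SIAM J. Appl. Math.*, 63, 2002.

[6] M. Di Francesco, M. D. Rosini, "Rigorous Derivation of Nonlinear Scalar Conservation Laws from Follow-the-Leader Type Models via Many Particle Limit", *Arch. Ration. Mech. Anal.*, 217, 2015.

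[7] D. Mazzoleni, E. Radici, F. Riva, "On a Degenerate Second Order Traffic Model: Existence of Discrete Evolutions, Deterministic Many-Particle Limit and First Order Approximation", arXiv:2404.09834.

[8] I. Karafyllis, M. Papageorgiou, "A Particle Method for 1-D Compressible Fluid Flow", arXiv:2301.04553.

[9] T. Y. Hou, P. D. Lax, "Dispersive Approximations in Fluid Dynamics", *Comm. Pure Appl. Math.*, 44, 1991.

[10] X. Blanc, M. Josien, "From the Newton Equation to the Wave Equation: The Case of Shock Waves", arXiv:1605.00974.

[11] P. Seiler, A. Pant, K. Hedrick, "Disturbance Propagation in Vehicle Strings", *IEEE Trans. Automat. Control*, 49, 2004.

[12] P. Barooah, J. P. Hespanha, "Error Amplification and Disturbance Propagation in Vehicle Strings with Decentralized Linear Control", *Proc. IEEE CDC*, 2005.

[13] G. F. Newell, "Instability in Dense Highway Traffic: A Review", *Proc. 2nd Int. Symp. on the Theory of Traffic Flow*, 1965.

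[14] M. R. Flynn, A. R. Kasimov, J.-C. Nave, R. R. Rosales, B. Seibold, "Self-Sustained Nonlinear Waves in Traffic Flow", *Phys. Rev. E*, 79, 2009.

[15] J. B. Keller, "Impact with Friction", *J. Appl. Mech.*, 53, 1986.

[16] J. D. Kerwin, "Velocity, Momentum, and Energy Transmissions in Chain Collisions", *Amer. J. Phys.*, 40, 1972.

[17] P. G. LeFloch, *Hyperbolic Systems of Conservation Laws: The Theory of Classical and Nonclassical Shock Waves*, Birkhäuser, 2002.

[18] V. Thomée, "Stability of Difference Schemes in the Maximum-Norm", *J. Differential Equations*, 1, 1965.

[19] G. N. Watson, *A Treatise on the Theory of Bessel Functions*, 2nd ed., Cambridge University Press, 1944.

[20] L. J. Landau, "Bessel Functions: Monotonicity and Bounds", *J. London Math. Soc.*, 61, 2000.
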